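# Lock-Free Search Data Structures: Unequal Throughput for Identical Threads in a Coherence Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether identical threads that share a large search data structure obtain the same throughput, as the Poisson model of Atalar, Renaud-Goud and Tsigas assumes. We study the coherence part of that model, with no stalls and no capacity misses, and remove the assumption. For all but finitely many values of the local cost of an operation, we determine all stable equilibria. Either all threads run at the same speed, or exactly one runs faster than the others.

We then analyse the random execution, for a fixed number of threads, finitely many classes of $\Theta(N)$ nodes, and operations of bounded size and random duration. From any initial state it approaches a stable equilibrium in expected time $O(N\log N)$, and with high probability it stays there for a time exponential in $N$. Below an explicit threshold on the local cost, every stable equilibrium is unfair. For chained hash tables with insertions and deletions, we prove the same classification and exponential persistence, but not convergence from every state. Finally, a fixed back-off leaves only the fair equilibrium and retains a fraction $1-1/P$ of the predicted throughput of $P$ threads.

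## I. Introduction

A concurrent search data structure spreads its keys over many nodes, so two threads seldom work on one node at the same time. The threads still interact through their caches. A Compare-and-Swap (*CAS*) invalidates the other copies of a node, and their holders pay a coherence miss at their next visit.

Atalar, Renaud-Goud and Tsigas [1] derive a throughput model from this interaction. They represent the *Read* and *CAS* events at each node by Poisson processes, and give each of the $P$ threads a fraction $1/P$ of the throughput. The resulting equation has a unique positive solution.

The equal split is natural, because the threads run the same code on the same key distribution. However, a thread that gets ahead finds fewer of its copies invalidated, and it invalidates more of the others' copies. Both effects increase its lead. This raises a question that appears not to have been studied: *is the equal split the state that the system actually reaches?*

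It need not be. Take two threads and a large table in which each operation visits one uniformly chosen node, and one operation in three modifies it. Suppose that an operation costs 35 cycles on average, plus 350 cycles for a miss. The equal split predicts 122.5 cycles per operation for both threads. Our results show that one thread settles at 70 cycles and the other at 210. No thread ever waits for another, and no *CAS* fails.

In this paper, we describe the phenomenon for every $P$. Let $c$ be the mean duration of an operation without misses. There are explicit thresholds $c_1\le c_2$ such that, apart from at most $P$ values of $c$, the stable equilibria are as follows.

| Local cost | Stable equilibria |
|---|---|
| $c>c_2$ | the equal split only |
| $c_1<c<c_2$ | the equal split, and $P$ states with one leader |
| $c<c_1$ | only the $P$ states with one leader |

The thresholds coincide for two threads and differ for three or more. If $B$ is the mean recovery cost of an operation whose accesses all miss, then $c_2\le B/(8(P-1))$. We also determine the best constant for each $P$.

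The main tool is a potential function that exists for arbitrary node rates. It rules out oscillations of the fluid dynamics. In the large-structure regime of Section III, it also lets us follow the random execution from any initial state. All our results concern the model, and we report no hardware measurements.

Section II reviews earlier work and Section III defines the system. Section IV classifies the equilibria, and Section V shows that they govern the execution. Section VI treats particular structures, and Section VII discusses back-off.

## II. Related Work

Analytical models of invalidation traffic go back at least to Dubois and Briggs [2]. Eggers and Katz [3] describe sharing through runs of accesses, an idea that we use in Section VI-B. The closest work is [1], from which we take the node model and the argument for the miss probability. Its solution, restricted to coherence misses, is our fair equilibrium.

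For contended lock-free algorithms, Alistarh, Censor-Hillel and Shavit [4] obtain progress guarantees under stochastic schedulers. Dice, Hendler and Mirsky [5] study contention management for *CAS*, and Ben-David, Scully and Blelloch [6] measure unfair schedules on NUMA machines. These works concern threads that compete for the same locations at the same time. Our model has no such competition and no hardware asymmetry.

Multiple stable states are known in loss networks, where Antunes, Fricker, Robert and Tibi [7] also use a Lyapunov function. They appear in distributed systems as metastable failures [8]. Our phase diagram resembles that of the mean-field Potts model, whose dynamics are analysed in [9, 10], although we have no Gibbs measure to start from. Logarithmic escape times from unstable points are classical for diffusions [11, 12]. We prove the version we need directly, and handle operations in progress by the perturbed-state technique of stochastic approximation [13].

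## III. Problem Statement

Each of $P\ge2$ threads has a private cache and performs operations one after another. There is one node per cacheline. The nodes form $K$ classes, and class $k$ contains $n_kN$ nodes.

Operations are drawn independently from one distribution, common to all threads. An operation reads one set of nodes and modifies a disjoint set, with at most $M$ nodes in total. The nodes of one operation may be arbitrarily correlated, as along a search path. Nodes that are never modified are left out, and their cost is counted as local work.

Each node is *valid* or *invalid* for each thread. An operation takes effect when it starts. The nodes it accesses become valid for its thread, and the nodes it modifies become invalid for all other threads. Simultaneous starts are ordered by thread index. The parameters are the following.

- *Algorithm parameters.* A given node of class $k$ is read with probability $r_k/N$ and modified with probability $w_k/N$. Every $w_k$ is positive, and so is at least one $r_k$. The *local time* of an operation is a bounded nonnegative function of the operation, plus an independent application time. The application time has variance $\varsigma^2>0$ and lies in a compact subset of $(0,\infty)$. The mean local time is $c$.
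- *Platform parameters.* Each accessed node of class $k$ that was invalid adds a recovery latency $t_k>0$ to the duration of the operation.

These parameters and bounds are fixed while $N$ grows. All durations thus lie in a fixed interval $[D_{\min},D_{\max}]$ with $D_{\min}>0$. An initial state consists of arbitrary validity bits and, for each thread, a first starting time in $[0,D_{\max}]$.

We omit two factors of [1]. One is the stall time, which is $O(1/N)$ per access in this regime. The other is capacity misses, so the structure is assumed to fit in the caches.

We write
$$a_k=r_k+w_k,\qquad u_k=\frac{w_k}{a_k},\qquad b_k=t_kn_ka_k,\qquad B=\sum_k b_k,\qquad W=\sum_k b_ku_k .$$
Thus $B$ is the mean recovery cost of an operation if every access misses, and $W$ is the part of $B$ due to modified nodes. The letters $C$ and $\kappa$ denote positive constants that do not depend on $N$ and may change from line to line.

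## IV. Framework

### A. Event Distributions

Suppose that a thread performs a share $s$ of all operations. Following [1], look back from one of its accesses at its own *Read* events and at everyone's *CAS* events on that node. The access misses if the latest of these is another thread's *CAS*. For Poisson events on a node of class $k$, this has probability $w_k(1-s)/(w_k+r_ks)$. The thread's mean latency is therefore
$$L(s)=c+\sum_k b_k\,\frac{w_k(1-s)}{w_k+r_ks}.$$

Put $F(s)=sL(s)=cs+\phi(s)$. If the total throughput is $\mathcal T$, thread $j$ runs at rate $s_j\mathcal T=1/L(s_j)$. An *equilibrium* is thus a probability vector $s$ with
$$F(s_1)=\dots=F(s_P)=1/\mathcal T. \tag{1}$$
The *fair* equilibrium is $s_j=1/P$, and its throughput is $\mathcal T_{\rm fair}=1/F(1/P)$.

The Poisson argument only motivates this definition. Section V derives the behaviour of the execution without assuming it.

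**Lemma 1.** *The function $\phi$ is smooth on $[0,1]$, with $\phi(0)=\phi(1)=0$, $\phi'(0)=B$ and $\phi'(1)=-W$. Moreover, $\phi''<0<\phi'''$ on $[0,1)$.*

*Proof.* We have $\phi=\sum_k b_k\phi_{u_k}$, where
$$\phi_u(s)=\frac{us(1-s)}{z},\qquad z=u+(1-u)s.$$
Differentiation gives $\phi_u'(0)=1$, $\phi_u'(1)=-u$, $\phi_u''=-2u^2/z^3$ and $\phi_u'''=6u^2(1-u)/z^4$. At least one $u_k$ is less than 1. ∎

### B. Equilibria

To an equilibrium $s$ we attach the quadratic form
$$Q_s(h)=\sum_jF'(s_j)h_j^2\qquad\text{on the hyperplane }\sum_jh_j=0.$$
We call $s$ *stable* if $Q_s$ is positive definite. Lemma 2 will justify the name.

For $1\le m<P$ and $0\le y\le1/P$, let $x_m(y)=(1-(P-m)y)/m$. This is the share of each of $m$ fast threads when the others have share $y$. Define
$$\Gamma_m(y)=-\int_0^1\phi'\big(\theta x_m(y)+(1-\theta)y\big)\,d\theta .$$
For $y<1/P$, this is minus the slope of the chord of $\phi$ over $[y,x_m(y)]$. The two thresholds are
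$$c_1=\Gamma_1(1/P)=-\phi'(1/P),\qquad c_2=\max_{0\le y\le 1/P}\Gamma_1(y).$$
We call $c$ *regular* if it differs from $c_1$ and from each of the $P-1$ numbers $\max\Gamma_m$.

**Theorem 1.** *Let $c>0$ be regular. There are finitely many equilibria, and $Q_s$ is nondegenerate at each of them.*

1. *The fair equilibrium is stable if and only if $c>c_1$.*
2. *If $c>c_2$, there is no other equilibrium.*
3. *If $c<c_2$, the stable unfair equilibria are exactly the $P$ permutations of*
$$\big(1-(P-1)y_*,\;y_*,\dots,y_*\big),$$
*where $y_*<1/P$ is the smallest root of $\Gamma_1(y)=c$. We call these the leader equilibria.*
4. *We have $c_2<W$. Also, $c_2>0$ if and only if $B>(P-1)W$.*
5. *If $P=2$, then $c_1=c_2>0$. If $P\ge3$, then $c_1<c_2$, and $y_*$ stays bounded away from $1/P$ as $c$ ranges over $(0,c_2)$.*

*Proof.* Part 1 and nondegeneracy at the fair equilibrium follow from $F'(1/P)=c-c_1$.

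Since $F$ is strictly concave, an unfair equilibrium has exactly two distinct shares $x>y$, with $F'(x)<0<F'(y)$. If $m$ threads have share $x$, then $x=x_m(y)$. We have
$$F(y)-F(x_m(y))=(x_m(y)-y)\,(\Gamma_m(y)-c). \tag{2}$$
The unfair equilibria therefore correspond to the roots $y<1/P$ of $\Gamma_m(y)=c$. By Lemma 1,
$$\Gamma_m''(y)=-\int_0^1\Big(1-\frac{\theta P}{m}\Big)^2\phi'''\big(\theta x_m(y)+(1-\theta)y\big)\,d\theta<0.$$
So there are at most two roots for each $m$, and regularity gives $\Gamma_m'\ne0$ at each root. Since $x_m\le x_1$ and $-\phi'$ is increasing, $\Gamma_m\le\Gamma_1\le c_2$. This proves part 2.

At an unfair equilibrium, the hyperplane splits into three $Q_s$-orthogonal subspaces:

- the zero-sum vectors supported on the fast threads, a space of dimension $m-1$ on which $Q_s$ is negative definite;
- the zero-sum vectors supported on the slow threads, on which $Q_s$ is positive definite;
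- the line through the vector $h^\circ$ that equals $-(P-m)/m$ on the fast threads and $1$ on the slow ones.

Differentiating (2) at the root gives
$$Q_s(h^\circ)=(P-m)\Big(F'(y)+\frac{P-m}{m}F'(x)\Big)=(P-m)(x-y)\Gamma_m'(y).$$
Hence $Q_s$ is nondegenerate, and it is positive definite exactly when $m=1$ and $\Gamma_1'(y)>0$. As $\Gamma_1$ is strictly concave and $\Gamma_1(0)=0$, part 3 follows.

The inequality $-\phi'<W$ on $[0,1)$ gives $c_2<W$. From
$$\Gamma_1(y)=\frac{\phi(y)-\phi(1-(P-1)y)}{1-Py}$$
we obtain $\Gamma_1'(0)=B-(P-1)W$, and concavity completes part 4.

Finally, $\Gamma_1'(1/P)=\frac{P-2}{2}\phi''(1/P)$. For $P=2$ this vanishes, so $\Gamma_1$ is strictly increasing. For $P\ge3$ it is negative, so the maximum is attained only at a point $\hat y<1/P$, and $y_*<\hat y$. This proves part 5. ∎

### C. Dynamics of the Caches

Let $v_{jk}$ be the fraction of class-$k$ nodes that are valid for thread $j$. In state $v$, the next operation of thread $i$ has mean duration
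$$L_i(v)=c+\sum_kb_k(1-v_{ik}).$$
It changes $v$ on average by $\beta_i(v)/N$, where
$$\beta_i(v)_{jk}=\begin{cases}a_k(1-v_{jk}),&j=i,\\-w_kv_{jk},&j\ne i.\end{cases}$$
Both formulas are exact, by linearity of expectation. They lead to the fluid equation
$$\dot v=g(v),\qquad g=\sum_i\beta_i/L_i .$$

Put $X=\sum_i1/L_i$ and $s_j(v)=1/(XL_j)$. Let $\sigma_k(x)=w_kx/(a_k-r_kx)$, an increasing bijection of $[0,1]$. Then
$$g_{jk}=X\big(s_j(a_k-r_kv_{jk})-w_kv_{jk}\big)=X(a_k-r_kv_{jk})\big(s_j-\sigma_k(v_{jk})\big). \tag{3}$$
The field points strictly inwards on the faces of the cube $[0,1]^{P\times K}$. It vanishes exactly when $v_{jk}=a_ks_j/(w_k+r_ks_j)$ for all $j,k$, and then $L_j(v)=L(s_j)$. Its zeros therefore correspond one-to-one to the solutions of (1), and we call them equilibria too.

**Lemma 2.** *Let $e$ be a zero of $g$, with shares $s$ and Jacobian $g'(e)$.*

1. *If $Q_s$ is positive definite, all eigenvalues of $g'(e)$ have negative real part.*
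2. *If $Q_s$ takes a negative value, $g'(e)$ has a positive real eigenvalue.*
3. *If $Q_s$ is nondegenerate, $g'(e)$ is invertible.*

*Proof.* We may replace $g$ by $g/X$, which multiplies the Jacobian at $e$ by a positive constant. For a perturbation $\delta$ of $v$, let $h$ be the first-order change of the shares. Since $s_jL_j=1/X$, the vector $h$ is characterized by two conditions: $\sum_jh_j=0$, and $L_jh_j+s_j\,dL_j(\delta)$ does not depend on $j$.

Let $\operatorname{Re}\lambda\ge0$. By (3), the eigenvalue equation reads
$$\delta_{jk}=\frac{(a_k-r_ke_{jk})\,h_j}{\lambda+w_k+r_ks_j}.$$
It gives $dL_j(\delta)=-\chi_j(\lambda)h_j$, where
$$\chi_j(\lambda)=\sum_k\frac{b_k(a_k-r_ke_{jk})}{\lambda+w_k+r_ks_j}.$$
Since $a_k-r_ke_{jk}=a_kw_k/(w_k+r_ks_j)$, we have the following property.

> $(*)$ $\chi_j$ is the Laplace transform of a nonnegative function with integral $-L'(s_j)$.

Set $m_j(\lambda)=L(s_j)-s_j\chi_j(\lambda)$. Then $\lambda$ is an eigenvalue if and only if some zero-sum $h\ne0$ makes $m_j(\lambda)h_j$ independent of $j$. By $(*)$,
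$$\operatorname{Re}m_j(\lambda)\ge m_j(0)=F'(s_j).$$
Such an $h$ satisfies $\sum_jm_j(\lambda)|h_j|^2=0$, which is impossible if $Q_s$ is positive definite. This proves part 1.

For real $\lambda\ge0$, the criterion says that the form $\sum_jm_j(\lambda)h_j^2$ is degenerate on the hyperplane. At $\lambda=0$ this form is $Q_s$, which gives part 3. For large $\lambda$ it is positive definite, so continuity of its least eigenvalue gives part 2. ∎

Local stability leaves open the possibility that the threads take turns as leader along a periodic orbit. The following potential excludes this.

**Lemma 3.** *Let*
$$V(v)=\frac1{X(v)}+\sum_{j,k}b_k\int_0^{v_{jk}}\sigma_k(x)^2\,dx .$$
*Then $g_{jk}=-G_{jk}\,\partial V/\partial v_{jk}$, where each $G_{jk}$ is smooth and positive on a neighbourhood of the cube. In particular, for regular $c$, every solution of $\dot v=g(v)$ in the cube converges to an equilibrium.*

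*Proof.* We have $\partial(1/X)/\partial v_{jk}=-b_k/(XL_j)^2=-b_ks_j^2$. Hence
$$\frac{\partial V}{\partial v_{jk}}=b_k\big(\sigma_k(v_{jk})^2-s_j^2\big).$$
By (3), we can take
$$G_{jk}=\frac{X\,(a_k-r_kv_{jk})}{b_k\,\big(s_j+\sigma_k(v_{jk})\big)} .$$
This is positive because $s_j>0$ and $a_k-r_kv_{jk}\ge w_k$ on the cube. So $V$ decreases strictly wherever $g\neq0$. Every limit set is then a connected subset of the finite set of zeros. ∎

## V. Throughput Estimation

We return to the random execution, with $c$ regular and $N$ large. We first account for operations in progress. We then bound the time needed to approach a stable equilibrium, and the probability of leaving it.

### A. Operations in Progress

Number all operations in the order of their starting times $T_0\le T_1\le\cdots$. Let $\mathcal F_n$ be the history just before operation $n$ is drawn. It determines the thread $J_n$ that starts, the state $v_n$, and the time $R_{n,j}\in[0,D_{\max}]$ that remains before thread $j$ next starts.

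Since durations are at least $D_{\min}$, there is a constant $H$ such that any $H$ consecutive starts span more than $2D_{\max}$ time units. Such a block contains a start of every thread. Write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_{nH}]$ and $\gamma_j=\beta_j/L_j$.

**Lemma 4.** *There are $\mathcal F_{nH}$-measurable vectors $Y_n=v_{nH}+O(1/N)$ such that*
$$Y_{n+1}-Y_n=\frac1N\big(\Theta_n\,g(Y_n)+\Xi_n\big)+O(N^{-2}). \tag{4}$$
*Here $\Theta_n\in[2D_{\max},HD_{\max}]$ is the time from $T_{nH}$ to $T_{(n+1)H}$, and $\Xi_n$ is bounded with $\mathbb E_n\Xi_n=0$. For each fixed vector $\ell$,*
$$\mathbb E_n(\ell\cdot\Xi_n)^2\ge\varsigma^2\sum_j\big(\ell\cdot\gamma_j(Y_n)\big)^2-O(1/N). \tag{5}$$

*Proof.* Let $D_n$ be the duration of operation $n$, and set
$$z_n=v_n-\frac1N\sum_jR_{n,j}\gamma_j(v_n),\qquad \xi_n=N(v_{n+1}-v_n)-D_n\gamma_{J_n}(v_n).$$
The vector $\xi_n$ is bounded, and its mean given $\mathcal F_n$ is $\beta_{J_n}-L_{J_n}\gamma_{J_n}=0$. Since
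$$R_{n+1,j}-R_{n,j}=D_n\mathbf 1_{j=J_n}-(T_{n+1}-T_n),$$
we obtain
$$z_{n+1}-z_n=\frac1N\big((T_{n+1}-T_n)\,g(v_n)+\xi_n\big)+O(N^{-2}).$$
Take $Y_n=z_{nH}$, and let $\Xi_n$ be the sum of the $\xi_i$ over the block. The state moves by $O(1/N)$ during a block, so (4) follows.

The independent application time gives $\mathbb E[(\ell\cdot\xi_i)^2\mid\mathcal F_i]\ge\varsigma^2(\ell\cdot\gamma_{J_i}(v_i))^2$. Martingale increments are orthogonal and every thread appears in the block, which proves (5). ∎

Below, $\Delta$ denotes the change of a function of $Y_n$ over one block.

### B. Reaching a Stable Equilibrium

**Lemma 5.** *For every $\eta>0$ and every initial state, the expected number of blocks before $Y_n$ is within $\eta$ of a stable equilibrium is at most $CN\log N$, where $C$ does not depend on the initial state.*

*Proof.* We may assume that $\eta$ is small. Let $\rho$ be the distance to the nearest equilibrium, and let $q=\rho^2+1/N$. By Theorem 1 and Lemmas 2 and 3, both $|g|$ and $|\nabla V|$ are comparable to $\rho$ near the cube, and $\nabla V\cdot g\le-\kappa\rho^2$. Hence (4) gives
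$$\mathbb E_n\Delta V\le-\frac{\kappa_1\rho^2}{N}+\frac{C_1}{N^2}. \tag{6}$$
We correct $V$ so that its drift is also negative at the unstable equilibria, and then rescale it.

*Step 1: the noise acts in an unstable direction.* At an unstable equilibrium $e$, Lemma 2 provides a real left eigenvector $\ell$ of $g'(e)$ with eigenvalue $\mu>0$. We have
$$g'(e)=\sum_j\frac{\beta_j'}{L_j}+\sum_j\beta_j\,\nabla(1/L_j)^{\mathsf T}.$$
The first sum is a diagonal matrix with negative diagonal entries. If every $\ell\cdot\beta_j(e)$ vanished, $\mu$ would be one of its eigenvalues, which is impossible. By (5), $\mathbb E_n(\ell\cdot\Xi_n)^2\ge\kappa$ near $e$.

Put $Z=Z_e=\sqrt N\,\ell\cdot(Y_n-e)$, and suppose that $|Y_n-e|<\eta$. Then $\ell\cdot g(Y_n)=\mu Z/\sqrt N+O(\rho^2)$. For small $\eta$, equation (4) gives
$$\mathbb E_n\Delta Z=\frac{\mu\,\mathbb E_n\Theta_n}{N}Z+O\big(\rho^2N^{-1/2}+N^{-3/2}\big),\qquad \mathbb E_n(\Delta Z)^2\ge\frac\kappa N,\qquad|\Delta Z|\le\frac C{\sqrt N}.$$
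Let $p(x)=\sqrt{1+x^2}$. It satisfies
$$|p'|\le1,\qquad |(\log p'')'|\le\tfrac32,\qquad xp'(x)\ge0,\qquad xp'(x)+p''(x)\ge\tfrac13.$$
For large $N$, Taylor's formula yields $\Delta p(Z)\ge p'(Z)\Delta Z+\frac14p''(Z)(\Delta Z)^2$. Therefore
$$\mathbb E_n\Delta p(Z)\ge\frac{\kappa_2}{N}-\frac{C\rho^2}{\sqrt N}. \tag{7}$$

*Step 2: a corrected potential.* Choose smooth cutoff functions $\omega_e$ that equal 1 within $2\eta$ of $e$ and vanish beyond $3\eta$. We take $\eta$ so small that distinct equilibria are more than $6\eta$ apart. With $A=(C_1+1)/\kappa_2$, define
$$U=V-\frac AN\sum_{e\text{ unstable}}\omega_e\,p(Z_e).$$
The correction has gradient $O(N^{-1/2})$, so it changes by $O(N^{-3/2})$ per block. Where $\rho\ge\eta$, this is negligible in (6). Within $\eta$ of an unstable equilibrium, (6) and (7) give
$$\mathbb E_n\Delta U\le-\frac{\kappa_1\rho^2}{N}-\frac1{N^2}+\frac{C\rho^2}{N^{3/2}}.$$
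Thus, until $Y_n$ comes within $\eta$ of a stable equilibrium,
$$\mathbb E_n\Delta U\le-\frac{\kappa_3q}{N},\qquad|\Delta U|\le\frac{C\sqrt q}{N},\qquad|U-V(e)|\le Cq, \tag{8}$$
where $e$ is the nearest equilibrium. The last two bounds use $|\nabla V|\le C\rho$, $|V-V(e)|\le C\rho^2$ and $p(Z_e)\le1+C\rho\sqrt N$.

*Step 3: a logarithmic rescaling.* For a large constant $A'$, let
$$\psi(x)=\sum_e\operatorname{arsinh}\frac{N(x-V(e))}{A'},$$
where the sum runs over all equilibria. Then
$$\psi'(x)=\sum_e\big((x-V(e))^2+(A'/N)^2\big)^{-1/2},\qquad|\psi''|\le\frac N{A'}\psi'.$$
Since $|\Delta U|\le C/N$, the derivative $\psi'$ changes by a factor of at most 2 along a step when $A'$ is large. By Taylor's formula and (8),
$$\mathbb E_n\Delta\psi(U)\le\psi'(U)\Big(\mathbb E_n\Delta U+\frac N{A'}\mathbb E_n(\Delta U)^2\Big)\le\psi'(U)\,\frac qN\Big(-\kappa_3+\frac C{A'}\Big).$$
Fix $A'$ so that the last bracket is at most $-\kappa_3/2$. The third bound in (8) gives $\psi'(U)\ge\kappa/q$, so the drift of $\psi(U)$ is at most $-\kappa/N$. Since $|\psi(U)|\le C\log N$, optional stopping completes the proof. ∎

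### C. Remaining at a Stable Equilibrium

We say that the system *runs at $s$ up to $\varepsilon$* during a period if, in every window of length $N$ within it, each thread $j$ starts $N(1/L(s_j)\pm\varepsilon)$ operations.

**Lemma 6.** *Let $e$ be a stable equilibrium with shares $s$. For every $\varepsilon>0$ there are $\eta,\delta>0$ with the following property. If $|Y_0-e|<\eta$, then with probability at least $1-e^{-\delta N}$ the system runs at $s$ up to $\varepsilon$ during $[T_0,T_0+e^{\delta N}]$.*

*Proof.* By Lemma 2 and Lyapunov's theorem on stable matrices, there is a positive definite quadratic form $\Omega$ in $v-e$ with $\nabla\Omega\cdot g\le-\kappa\Omega$ near $e$. Fix a small $\alpha>0$, and choose $\eta$ so that $\Omega(Y_0)\le\alpha$.

When $\alpha\le\Omega(Y_n)<2\alpha$, the variable $N\Delta\Omega$ is bounded, and by (4) its conditional mean is below a negative constant. For a small constant $\theta>0$, the process $\exp(\theta N\Omega(Y_n))$ therefore has nonpositive drift there. When $\Omega(Y_n)<\alpha$, it increases by at most $Ce^{\theta\alpha N}$. By optional stopping, the probability that $\Omega$ reaches $2\alpha$ within $n$ blocks is at most $C(n+1)e^{-\theta\alpha N}$. Until then, $|L_j(v)-L(s_j)|\le C\sqrt\alpha$.

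The variables $(D_i-L_j(v_i))\mathbf 1_{J_i=j}$ are bounded martingale increments. Fix $\varepsilon'>0$. By Azuma's inequality, their sum over a given interval of at most $CN$ indices exceeds $\varepsilon'N$ in absolute value with probability at most $2e^{-\kappa N}$. Only $O(Ne^{\delta N})$ intervals are relevant. For small $\delta$, all the exceptional events together have probability at most $e^{-\delta N}$.

The operations that thread $j$ starts in a window of length $N$ have total duration $N\pm D_{\max}$. Outside the exceptional events, their number $\mathcal N_j$ thus satisfies
$$\mathcal N_j\,\big(L(s_j)\pm C\sqrt\alpha\big)=N\pm(\varepsilon'N+D_{\max}).$$
It suffices to take $\alpha$ and $\varepsilon'$ small. ∎

### D. Long-Run Throughput

For $c<c_2$, let $\mathcal T_{\rm lead}=1/F(y_*)$ be the common throughput of the leader equilibria.

**Theorem 2.** *Consider the system of Section III with regular $c$. For every $\varepsilon>0$ there are $C,\delta>0$ such that the following holds for all large $N$ and every initial state.*

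*There is a stopping time $\tau$ with $\mathbb E\tau\le CN\log N$, and a stable equilibrium $s$ determined at time $\tau$. Given the past, the system runs at $s$ up to $\varepsilon$ during $[\tau,\tau+e^{\delta N}]$ with probability at least $1-e^{-\delta N}$. Every stable equilibrium arises in this way from suitable initial states.*

*Moreover, let $\mathcal N(T)$ count all operations started by time $T$. Put $\mathcal T_*=\mathcal T_{\rm fair}$ if $c>c_2$, and $\mathcal T_*=\mathcal T_{\rm lead}$ if $c<c_1$. In both cases,*
$$\lim_{N\to\infty}\ \limsup_{T\to\infty}\ \Big|\frac{\mathbb E\,\mathcal N(T)}{T}-\mathcal T_*\Big|=0 .$$

*Proof.* Take $\eta$ and $\delta$ from Lemma 6, valid for all stable equilibria, and let $\tau$ be the start of the block given by Lemma 5. Blocks have bounded duration, so the first assertion follows. Any equilibrium can be approximated within $O(1/N)$ by a choice of validity bits, which gives the second.

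For the limit, apply the first assertion again at the end of each period. At most $1+Te^{-\delta N}$ such rounds begin before $T$. In each round, waiting takes expected time $O(N\log N)$, failure of the period contributes expected time at most 1, and an incomplete window contributes at most $N$. As $T\to\infty$, the expected fraction of time lost in these ways is $O(e^{-\delta N}N\log N)$.

Operations start at a bounded rate during the lost time. In all remaining windows the throughput is within $P\varepsilon$ of $\mathcal T_*$, by Theorem 1. Since $\varepsilon$ is arbitrary, the limit follows. ∎

**Corollary 1.** *For $0<c<c_2$, we have $\mathcal T_{\rm lead}>\mathcal T_{\rm fair}$, although every thread except the leader is slower than at the fair equilibrium. As $c\to0$ with the other parameters of $L$ fixed,*
$$\mathcal T_{\rm lead}\sim\frac{1-(P-1)W/B}{c},\qquad\mathcal T_{\rm fair}\to\frac1{\phi(1/P)}.$$
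*In particular, for two threads the equal split can underestimate the long-run throughput by an arbitrarily large factor.*

*Proof.* The share $1/P$ lies strictly between the two shares of a leader equilibrium, so strict concavity gives $F(1/P)>F(y_*)$. Since $L$ is decreasing, $L(y_*)>L(1/P)$. As $c\to0$, we have $y_*\sim c/\Gamma_1'(0)$ and $F(y_*)\sim By_*$. For $P=2$ we have $c_1>0$, so the limit in Theorem 2 applies to all small $c$. ∎

## VI. Instantiating the Model

### A. Table with In-Place Updates

Suppose that all nodes have the same *CAS* fraction $u<1$. An example is a table of records that are chosen uniformly and updated in place. This case has closed-form thresholds, and it is the worst case among all node rates.

**Theorem 3.** *For a single class, put $\zeta=(P-1)u$. Then*
$$c_1=B\,\frac{u\,\big(1-(P-1)^2u\big)}{(1+\zeta)^2},\qquad c_2=\begin{cases}B\,\dfrac{u}{1-u}\Big(\dfrac{1-\zeta}{1+\zeta}\Big)^2,&\zeta<1,\\[2mm]0,&\zeta\ge1.\end{cases}$$
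*For arbitrary classes, $c_2\le\Lambda_PB$, where*
$$\Lambda_P=\max_{0<\zeta<1}\frac{\zeta(1-\zeta)^2}{(P-1-\zeta)(1+\zeta)^2}\le\frac1{8(P-1)}.$$
*The constant $\Lambda_P$ is attained for every $P$. We have $\Lambda_2=1/8$, and $(P-1)\Lambda_P\to(5\sqrt5-11)/2$ as $P\to\infty$.*

*Proof.* With $z=u+(1-u)s$, we have $\phi_u=\frac{u}{(1-u)^2}(1+u-z-u/z)$. Let $z_+$ and $z_-$ be the values of $z$ at $x_1(y)$ and $y$. Then
$$\Gamma_1(y)=\frac{Bu}{1-u}\Big(1-\frac u{z_+z_-}\Big),\qquad z_++(P-1)z_-=1+\zeta,$$
and $z_-$ ranges over $[u,(1+\zeta)/P]$. The right endpoint gives $c_1$. If $\zeta<1$, the product $z_+z_-$ is largest at $z_-=(1+\zeta)/(2(P-1))$, which lies in this range and gives $c_2$. If $\zeta\ge1$, it is largest at $z_-=u$, where $\Gamma_1=0$.

A class with $u=1$ contributes $-b_k(P-2)y\le0$ to $\Gamma_1$. Since $\Gamma_1$ is additive over the classes, $c_2\le\Lambda_PB$, with equality for the best single class.

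Finally, $P-1-\zeta\ge(P-1)(1-\zeta)$, with equality for $P=2$, and $\zeta(1-\zeta)/(1+\zeta)^2$ has maximum $1/8$ at $\zeta=1/3$. The limit is the maximum of $\zeta(1-\zeta)^2/(1+\zeta)^2$, attained at $\zeta=\sqrt5-2$. ∎

The example of the introduction has $P=2$, $u=1/3$, $B=350$ and $c=35<c_1=43.75$. Here
$$L(s)=35+350\,\frac{1-s}{1+2s}.$$
The leader equilibrium has shares $3/4$ and $1/4$, with latencies 70 and 210.

### B. Hash Table

In a chained hash table, nodes enter and leave, and the path of an operation depends on the keys present. The accesses to a node need not be Poisson. We now treat this dependence exactly.

There are $N$ identical buckets, each with finitely many nodes and configurations. An operation chooses a uniform bucket and an independent request from a fixed finite distribution. The configuration and the request determine the nodes read, the nodes modified, the local work and the next configuration. We assume that:

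- the chain of configurations is irreducible;
- every node is modified by some transition;
- some transition reads a node without modifying it.

Validity and durations follow Section III, with recovery latency $t_i$ for node $i$. We take $c$, $B$ and $W$ to be stationary means. This setting covers buckets implemented as Harris lists [14], with operations taking effect atomically and one fixed cacheline per key. The initialization of an inserted node counts as a modification.

From the viewpoint of one thread, the state of a bucket is its configuration together with the set of nodes valid for that thread. Let $\Pi_1$ and $\Pi_0$ be the transition matrices for the thread's own operation and for another thread's operation. Put $\Pi_s=s\Pi_1+(1-s)\Pi_0$.

For $s>0$, a fixed configuration with all nodes valid is reachable from every state. So $\Pi_s$ has a unique stationary row vector $\pi_s$. Let $\bar D$ be the column vector of mean durations, and define $L(s)=\pi_s\bar D$.

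**Theorem 4.** *With this $L$, Lemmas 1, 2 and 6 and Theorem 1 hold for the bucket model. In particular, let $c<c_2$ be regular and let $\varepsilon>0$. There is $\delta>0$ such that, for large $N$ and suitable initial states, the table runs at a leader equilibrium up to $\varepsilon$ for time $e^{\delta N}$, with probability at least $1-e^{-\delta N}$.*

*Proof.* *Equilibria.* Suppose that a thread owns each operation on a bucket independently with probability $s$. Then $\phi(s)=s(L(s)-c)$ is its long-run recovery cost per operation on the bucket.

Let $w_i$ be the stationary probability that an operation modifies node $i$. Let $\nu_i\ge1$ be the number of accesses to $i$ after a typical modification, up to and including the next modification. The thread misses at most once in such a run. It misses exactly when it did not perform the opening modification and performs at least one of the $\nu_i$ accesses. Hence
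$$\phi(s)=\sum_it_iw_i\,\mathbb E\big[(1-s)-(1-s)^{\nu_i+1}\big]. \tag{9}$$
Each $\nu_i$ has an exponential tail, and some $\nu_i$ exceeds 1 with positive probability. Also, $B=\sum_it_iw_i\mathbb E\nu_i$ and $W=\sum_it_iw_i$. Differentiating (9) gives Lemma 1, which is all that the proof of Theorem 1 uses.

*Linearization.* Let $v_j$ be the empirical distribution of the bucket states seen by thread $j$, so that $L_j(v)=v_j\bar D$. The $j$-th component of $\beta_i(v)$ is $v_j(\Pi_1-I)$ if $i=j$, and $v_j(\Pi_0-I)$ otherwise. Thus $g_j=Xv_j(\Pi_{s_j}-I)$, on the affine space where each $v_j$ sums to 1. Its zeros are $v_j=\pi_{s_j}$, with $s$ satisfying (1).

The semigroup $e^{\tau(\Pi_s-I)}$ decays exponentially on zero-sum row vectors. For $\operatorname{Re}\lambda\ge0$, the eigenvalue equation
$$\lambda\delta_j=\delta_j(\Pi_{s_j}-I)+h_j\pi_{s_j}(\Pi_1-\Pi_0)$$
therefore determines $\delta_j$ from $h_j$. It gives $dL_j(\delta)=-\chi_j(\lambda)h_j$, with
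$$\chi_j(\lambda)=\int_0^\infty e^{-\lambda\tau}\,\pi_{s_j}(\Pi_0-\Pi_1)\,e^{\tau(\Pi_{s_j}-I)}\bar D\;d\tau .$$
Differentiating $\pi_s(\Pi_s-I)=0$ in $s$ shows that $\chi_j(0)=-L'(s_j)$.

To see that the kernel is nonnegative, couple two buckets that receive the same requests from the same threads, except for the owner of the first request. Their configurations always agree. The valid set after an own operation contains the valid set after a foreign one, and later operations preserve this inclusion. A larger valid set can only shorten an operation. So $(*)$ holds, and the rest of the proof of Lemma 2 applies.

*Persistence.* The proof of Lemma 4 uses only the exact means $L_i$ and $\beta_i/N$, the $O(1/N)$ jumps and the assumptions on durations. The proof of Lemma 6 uses in addition only Lemma 2. Both therefore carry over.

For the initial state, consider the chain that tracks the configuration and all $P$ valid sets, with owners drawn according to $s$. Sample the buckets independently from a stationary law of this chain. Then $v_j\to\pi_{s_j}$ in probability, so states arbitrarily close to the equilibrium exist for large $N$. ∎

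For example, take one key per bucket, a common recovery latency $t$, and equally likely Search, Insert and Delete requests. In either configuration, an operation is a successful update with probability $1/3$.

The runs at the head of the bucket are geometric. The runs at the key's node are geometric after an insertion and have length 1 after a deletion. Equation (9) gives
$$\phi(s)=t\Big(\tfrac32\,\phi_{1/3}(s)+\tfrac16\,s(1-s)\Big).$$
For two threads, $c_1=c_2=3t/16$. With the remote-cache latency of 350 cycles quoted in [1], this is about 66 cycles.

### C. Linked List, Skip List and Binary Tree

These structures have heavily visited nodes and paths of growing length, so Theorem 2 does not cover them. The results of Section IV do apply to the node rates that [1] assigns to them, since each modified node may form its own class.

By Theorem 1, equation (1) has only the fair solution once $c\ge W$. Here $W$ is at most the largest recovery latency times the mean number of nodes modified by an operation. That number stays bounded as these structures grow, whereas the traversal cost grows under uniform keys. For large instances, the equal split is therefore the only solution of the rate equations.

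## VII. Applications: to Back Off or not to Back Off

Back-off is normally used to reduce conflicts. Our model has none, but a delay between operations still matters because it raises $c$. Its price has a simple bound, which holds in the node model and in the bucket model.

**Theorem 5.** *Let $0<c<c_2$. There is a fixed delay per operation after which the fair equilibrium is the only equilibrium, and its throughput exceeds $(1-1/P)\,\mathcal T_{\rm fair}$, where $\mathcal T_{\rm fair}$ is the prediction without the delay. The factor $1-1/P$ is best possible for every $P$.*

*Proof.* Put $E=P\phi(1/P)$, so that $\mathcal T_{\rm fair}=P/(c+E)$. By concavity, the chord of $\phi$ over $[y,x_1(y)]$ has slope at least that of the chord over $[1/P,1]$. Hence
$$c_2\le\frac{\phi(1/P)}{1-1/P}=\frac E{P-1}.$$
A delay that raises the local time to $c'>c_2$ leaves only the fair equilibrium. As $c'\downarrow c_2$, the ratio of its throughput to $\mathcal T_{\rm fair}$ tends to
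$$\frac{c+E}{c_2+E}>1-\frac1P .$$

Conversely, unfair equilibria exist whenever $c'<c_2$. Take a single class with fixed $B$, and let $u\to0$ with $c/u\to0$. Then $E\sim(P-1)Bu$, and $c_2\sim Bu$ by Theorem 3. The displayed ratio tends to $1-1/P$. ∎

## VIII. Conclusion

We have shown that, in the coherence model, invalidations alone can give identical threads different throughputs. At regular values of the local cost, a stable unfair state has exactly one leader. For large structures with finitely many node classes and bounded operations, the equal split gives the long-run throughput above $c_2$ and underestimates it below $c_1$. Between the thresholds, either behaviour can persist for an exponential time.

Two mathematical questions remain open. We have not determined which stable state dominates the infinite-time average when $c_1<c<c_2$. For the bucket model we have no analogue of Lemma 3, and hence no proof of convergence from every state. The results also suggest an experiment: run two threads on different sockets over a table that fits in their caches, with little local work, and record the throughput of each thread.
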